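# On the Prevalence of Faithfulness in Nonparametric Causal Models and the Smoothed Sample Complexity of Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-based causal discovery assumes faithfulness, usually on the grounds that unfaithful parameters have measure zero. This is known for finite-dimensional models, while the existing nonparametric guarantees are topological. We prove measure-theoretic ones. Among all Bayesian networks on a given graph whose state spaces have at least three points, the unfaithful networks form a shy set. In structural equation models with fixed noise, including additive Gaussian, Laplace and Student noise, faithfulness holds almost surely under a class of priors that contains the usual Gaussian processes. We then quantify the margin. Perturb any smooth additive noise model on $d$ variables, with bounded degree and bounded regression functions, by random functions of amplitude $\rho$ and regularity $\alpha$. With high probability, all dependences needed to recover the Markov equivalence class have strength at least of order $\rho(\log d)^{-\alpha}$, and this order is attained. The class can then be learned in polynomial time from polylogarithmically many samples. For sufficiently smooth models the sample complexity is $\Theta(\rho^{-2}(\log d)^{2\alpha+1})$, whereas linear Gaussian models with random coefficients require $\Omega(d^2)$ samples.

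## 1. Introduction

Algorithms such as PC [21] infer a directed acyclic graph (DAG) from the conditional independences of a distribution. They are correct when the distribution is *faithful*, meaning that it has no conditional independences beyond those forced by the graph. The standard defense of this assumption is that unfaithful parameters have Lebesgue measure zero in linear Gaussian [21] and discrete [15] networks.

The same algorithms are run with nonparametric tests, on models whose parameters are functions. There the known substitute is that faithful networks are open and dense [3]. An open dense set can have arbitrarily small probability, which leaves the following question: *If the mechanisms of a nonparametric causal model are drawn at random, is the model faithful, and by how wide a margin?*

The margin matters because a weak dependence looks like an independence in a finite sample. Uhler, Raskutti, Bühlmann and Yu [23] showed that it is typically poor in linear Gaussian models. The difficulty already appears in graphs of degree one.

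**Example 1.1.** Split $d$ variables into $d/2$ known pairs $(a,b)$, with $X_a\sim N(0,1)$ and $X_b=\theta X_a+N(0,1)$. Independently for each pair, either $\theta=0$ or $\theta$ is uniform on $[-1,1]$, with equal probability. The model is almost surely faithful, but its weakest edge has strength of order $1/d$. Appendix A shows that every estimator based on $n$ samples satisfies
$$
\mathbb P(\text{all edges are identified correctly})\le e^{-d/(8\sqrt n)}. \tag{1.1}
$$

In this example one number controls each edge. A random function is small only when many of its coefficients are small together. We will see that cancellations between paths also require many simultaneous coincidences, and that the sample size drops from polynomial to polylogarithmic in $d$.

### 1.1. Structural equation models with random mechanisms

Let $G$ be a DAG on $V$, with $|V|=d$. For each node fix a family of densities $k_v(\cdot\mid\pi,\theta)$ on $\mathbb R$, indexed by the parent values $\pi\in\mathbb R^{\mathrm{pa}(v)}$ and a parameter $\theta\in\mathbb R$. Continuous functions $f=(f_v)$ define the law $P_f$ with density
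$$
p_f(x)=\prod_{v\in V}k_v\big(x_v\mid x_{\mathrm{pa}(v)},f_v(x_{\mathrm{pa}(v)})\big), \tag{1.2}
$$
where $f_v=0$ at roots. The main example is the additive noise model
$$
X_v=f_v(X_{\mathrm{pa}(v)})+\epsilon_v,\qquad \epsilon_v\sim q_v\ \text{independent}. \tag{1.3}
$$

### 1.2. Overview of main results

**Unfaithful models are null.** Theorem 4.3 shows that unfaithful networks are shy among all Bayesian networks on $G$. This does not settle the matter for models such as (1.3), which occupy a thin part of that space. Theorem 4.4 treats them directly: with the noise held fixed, $P_f$ is faithful for almost every $f$. The prior may be, for instance, a Matérn or squared-exponential Gaussian process with any continuous mean and arbitrarily small amplitude.

**The margin is polylogarithmic.** Let an adversary choose a model (1.3), which is then perturbed at random. Theorem 5.3 shows that the dependences across edges and colliders all have strength at least of order $\rho(\log d)^{-\alpha}$. The exponent is sharp.

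**The smoothed sample complexity.** Theorem 5.5 gives a constraint-based algorithm that needs no faithfulness assumption and uses polylogarithmically many samples. It matches a lower bound for all algorithms when the smoothness is at least a quarter of the degree.

### 1.3. Outline

- Section 2 reviews d-separation and null sets in infinite dimensions.
- Section 3 formulates the problems.
- Section 4 states the null-set theorems and explains the main argument.
- Section 5 states the bounds on the margin and the sample complexity.

The proofs are in the appendices.

### 1.4. Related literature

The classical theorems [21, 15] use that a nonzero polynomial in finitely many parameters has a null zero set. The closest work to Section 4 is that of Boeken, Forré and Mooij [3]. They prove that faithful networks are open and dense in total variation. They also give a topological result for equicontinuous densities and a measure-zero result for finite-dimensional exponential families. A recent study of nonparametric path cancellations [26] likewise cites nowhere denseness as the known nonparametric guarantee.

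Theorem 4.3 uses an observation from [3], that dependence varies polynomially when kernels are mixed. The new ingredient is one direction that works from every starting point. Theorem 4.4 needs a different argument, since (1.2) need not be closed under mixtures or analytic in $\theta$. Two of its auxiliary steps are adaptations of known facts. Lemma B.1 belongs to the differentiability theory of Lipschitz maps [17, 4], and Lemma B.3 is a block form of a factorization criterion for multilinear polynomials [19].

Finite-sample guarantees for PC assume a margin, called strong faithfulness [25, 12], and nonparametric versions assume one as well [6]. Additive noise models can be identified without faithfulness [16], but high-dimensional guarantees such as [5] again assume a quantitative gap. We derive the margin in the framework of smoothed analysis [20, 11]. Restricting attention to edges and unshielded triples follows [18]. Our perturbations resemble uniform wavelet priors [9], and their small-ball estimate follows a classical pattern [14]. The test statistic is estimated with the standard method for quadratic functionals [2, 8].

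## 2. Preliminaries

### 2.1. Basic notation and definitions

We write $\mathrm{pa}(v)$ for the parents of $v$, and $\mathrm{an}(S)$ for $S$ together with its ancestors. The degree of a node counts its parents and children. The density of $X_S$ is $p_S$, and $\mathbb R^\varnothing$ is a point of unit mass. In a *triple* $(a,b,C)$, the nodes $a\ne b$ lie outside $C\subset V$. We measure conditional dependence by
$$
\operatorname{dep}(a,b\mid C)=\big\|p_{abC}-p_{aC}\,p_{bC}/p_C\big\|_{L^1}.
$$
By Pinsker's inequality, the conditional mutual information is at least $\operatorname{dep}^2/2$.

### 2.2. Separation and faithfulness

- **Moralization.** The moral graph joins two nodes if they are adjacent or have a common child. Nodes $a,b$ are d-connected given $C$ exactly when a path avoiding $C$ joins them in the moral graph of the subgraph on $\mathrm{an}(\{a,b\}\cup C)$ [13]. Otherwise they are d-separated, and $X_a\perp X_b\mid X_C$ in every network on $G$.
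- **Faithfulness.** A network is faithful if $X_a\not\perp X_b\mid X_C$ for every d-connected triple. This implies the corresponding statement for sets of nodes.
- **Markov equivalence.** The equivalence class of a DAG is determined by its skeleton and its unshielded colliders [24]. Two nonadjacent nodes are d-separated by the parent set of one of them.

### 2.3. Null sets in infinite dimensions

A Borel subset $E$ of a separable Fréchet space is *Haar-null* if some probability measure vanishes on every translate of $E$ [7, 10].

Anderson and Zame [1] define the analogous notion of a *shy* subset of a completely metrizable convex set $\mathcal M$. We use their sufficient condition. A Borel set $E\subset\mathcal M$ is shy if there is a finite-dimensional subspace such that every translate meets $E$ in a Lebesgue-null set and some translate meets $\mathcal M$ in a set of positive measure.

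## 3. Problem setup

### 3.1. Typical networks

Fix standard Borel state spaces, and let $\mathcal M$ be the set of all tuples of Markov kernels $(P_v(\cdot\mid x_{\mathrm{pa}(v)}))_{v\in V}$. It is closed and convex in the Banach space of tuples of bounded signed kernels, normed by the supremum of the total variation.

**Problem 3.1 (Unrestricted networks).** Decide whether the unfaithful networks are shy in $\mathcal M$.

For (1.2), let $\mathcal F$ be the product of the spaces $C(\mathbb R^{\mathrm{pa}(v)})$ over non-roots, with the topology of locally uniform convergence. The next definition plays the role of having a Lebesgue density.

**Definition 3.2.** A probability measure $\Pi$ on $\mathcal F$ is *diffuse* if there are bounded $h_1,h_2,\ldots\in\mathcal F$ such that:

1. Every $h\in\mathcal F$ with compactly supported components is a uniform limit of linear combinations of the $h_j$.
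2. A Borel set $E$ has $\Pi(E)=0$ whenever, for some $J$, the set $\{t\in\mathbb R^J:f+\sum_{j\le J}t_jh_j\in E\}$ is Lebesgue-null for every $f$.

A Gaussian measure is diffuse if its Cameron–Martin space contains a sequence satisfying condition 1. Indeed, for $E$ as in condition 2, Fubini's theorem gives a null translate $E-\sum_j t_jh_j$, and the Cameron–Martin theorem [4] gives $\Pi(E)=0$. This covers independent Matérn and squared-exponential processes, whose reproducing kernel Hilbert spaces are dense in $C_0$ [22].

Convergent random series $f^0+\sum_j\xi_jh_j$ are also diffuse if condition 1 holds and the $\xi_j$ are independent with densities. To see this, condition on $(\xi_j)_{j>J}$.

**Problem 3.3 (Fixed noise).** Decide whether $P_f$ is almost surely faithful under every diffuse prior.

### 3.2. Smoothed structure learning

Fix $\phi\in C^\infty(\mathbb R)$ supported in $[0,1]$, with $0\le\phi\le1$ and $\int\phi\ge1/2$. For each $S\subseteq\mathrm{pa}(v)$ with $|S|\in\{1,2\}$, define
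$$
W_{v,S}(x_S)=\sum_{\ell\ge0}2^{-\alpha\ell}\sum_{j\in\mathbb Z^S}\xi_{v,S,\ell,j}\prod_{u\in S}\phi(2^\ell x_u-j_u),
$$
where all coefficients are independent and uniform on $[-1,1]$.

**Problem 3.4 (Smoothed structure learning).** An adversary chooses $G$, noise densities $q_v$, and functions $f_v^0$. We observe $n$ independent samples from (1.3) with
$$
f_v=f_v^0+\rho\sum_S W_{v,S},\qquad \rho\in(0,1].
$$
Determine how many samples are needed to recover the Markov equivalence class of $G$. Probabilities refer to both the perturbation and the samples.

The unperturbed model may contain exact cancellations, and $f_v^0$ may ignore some parents altogether.

## 4. Prevalence of faithfulness

### 4.1. Assumptions and setup

**Assumption 4.1.** There is $A<\infty$ such that the following hold for all $v,\pi,\theta,\theta'$.

1. *(Regularity)* The map $\theta\mapsto k_v(\cdot\mid\pi,\theta)$ is differentiable in $L^1$, with derivative $\dot k_v(\cdot\mid\pi,\theta)$. Both $k_v$ and $\dot k_v$ are jointly measurable and bounded by $A$ in absolute value. Moreover,
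$$
\|\dot k_v(\cdot\mid\pi,\theta)\|_{L^1}\le A,\qquad \|\dot k_v(\cdot\mid\pi,\theta)-\dot k_v(\cdot\mid\pi,\theta')\|_{L^1}\le A|\theta-\theta'|.
$$
2. *(Support)* The functions $k_v(\cdot\mid\pi,\theta)$ and $\dot k_v(\cdot\mid\pi,\theta)$ are nonzero almost everywhere.
3. *(Curvature)* For $\theta\ne\theta'$, the functions $\dot k_v(\cdot\mid\pi,\theta)$ and $\dot k_v(\cdot\mid\pi,\theta')$ are linearly independent.

**Remark 4.2.** In (1.3) it suffices that $q_v$ be positive and absolutely continuous, with $q_v'$ integrable, of bounded variation, and nonzero almost everywhere. Curvature is then automatic: if $q_v'$ were proportional to a nontrivial translate of itself, then $|q_v'|$ would be periodic and integrable. Gaussian, Laplace, logistic and Student noise all qualify. The noise may also be multiplied by any measurable function of the parents that is bounded below by a positive constant.

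### 4.2. The null-set theorems

**Theorem 4.3 (Unrestricted networks).** *Suppose every state space has at least three points. There are a closed set $\mathcal B\subset\mathcal M$ containing all unfaithful networks and a direction $H$ such that every line parallel to $H$ meets $\mathcal B$ in finitely many points. Some such line meets $\mathcal M$ in a nondegenerate segment. Hence $\mathcal B$ is shy in $\mathcal M$.*

**Theorem 4.4 (Fixed noise).** *Under Assumption 4.1, for every DAG there is a Borel set $\mathcal E\subset\mathcal F$ that contains every $f$ for which $P_f$ is unfaithful and satisfies $\Pi(\mathcal E)=0$ for every diffuse $\Pi$.*

Translates of diffuse measures are diffuse, so $\mathcal E$ is in particular Haar-null. The prior need not be independent across nodes.

**Remark 4.5.** Some condition on the noise is necessary. Consider $X_2\leftarrow X_1\to X_3$ with additive noise uniform on $\{0,1\}$. Under a diffuse prior, $f_3(1)-f_3(0)\notin\{-1,0,1\}$ almost surely. Then $X_3$ determines $X_1$, so $X_1\perp X_2\mid X_3$. This model is almost surely *unfaithful*.

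### 4.3. High level strategy of Theorem 4.4

Conditional independence says that the $2\times2$ minors of $p_{abC}(\cdot,\cdot,z)$ vanish. These minors are quadratic in each conditional density. If they vanish on a set of positive prior probability, so do their derivatives at almost every point of that set.

We differentiate twice in $f_v$, in directions with disjoint supports. This removes the second derivative of $k_v$ and leaves a measure on pairs of parent values that vanishes off the diagonal. The diagonal is null because the parents are continuous variables. The minors therefore still vanish when the conditional density is replaced by $g_v\dot k_v$, where $g_v$ is *any* bounded function of the parents (Lemma B.2).

We can now give arbitrary weights to the variables that were integrated out. Unique factorization forces the joint function to split across a partition separating $a$ from $b$ (Lemma B.3). Some edge of the moral graph crosses the partition. A suitable choice of weights excludes edges between parents of a common child, and curvature excludes the others.

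## 5. Smoothed analysis of structure learning

### 5.1. Assumptions and setup

**Assumption 5.1.** Fix integers $D,r\ge1$ and constants $\alpha>r$ and $A\ge1$. Put $M=A+2D^2$.

1. *(Sparsity)* Every node has degree at most $D$.
2. *(Smoothness)* The functions $f_v^0$ and $q_v$ are $C^r$, with all derivatives of orders $0,\ldots,r$ bounded by $A$. Also $\|q_v^{(i)}\|_{L^1}\le A$ for $i\le r$.
3. *(Decreasing tails)* There are an integer $R>M$ and $\kappa\in(0,1]$ such that
$$
q_v(x)\ge\kappa,\qquad -\operatorname{sign}(x)\,q_v'(x)\ge\kappa\qquad\text{for }R-M\le|x|\le R+M+1.
$$

Gaussian, logistic and Student noise satisfy these conditions with suitable constants. From now on, constants, including those in $\lesssim$, depend only on $D,r,\alpha,A,R,\kappa,\phi$.

Our lower bounds use the *matching models*. In these, $d$ is even, $G$ is a perfect matching from $d/2$ fixed roots to the other nodes, $f^0=0$, and the noise is standard Gaussian.

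**Definition 5.2.** A triple $(a,b,C)$ with $|C|\le D$ is *local* if $a\to b$ or if $C$ contains a common child of $a$ and $b$.

### 5.2. The faithfulness margin

**Theorem 5.3.** *Suppose Assumption 5.1 holds and $\delta\in(0,1/2]$. With probability at least $1-\delta$, every local triple satisfies*
$$
\operatorname{dep}(a,b\mid C)\gtrsim\rho\,\log^{-\alpha}(d/\delta).
$$
*In a matching model, with probability tending to one as $d\to\infty$, some edge satisfies $\operatorname{dep}(a,b\mid\varnothing)\lesssim\rho\log^{-\alpha}d$.*

**Remark 5.4.** The bound cannot extend to all d-connected triples. Each transition density is at least $\kappa$ on $[R,R+1]$, so the endpoints of a directed chain have dependence at most $2(1-\kappa)^{d-1}$. Local triples suffice for recovering the equivalence class.

### 5.3. Sample complexity

**Theorem 5.5.** *Suppose Assumption 5.1 holds. Let $\delta\in(0,1/2]$ and $\lambda=\rho\log^{-\alpha}(d/\delta)$.*

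1. *(Upper bound) An algorithm that knows $\rho$ and the constants in Assumption 5.1 recovers the Markov equivalence class with probability at least $1-\delta$ from*
$$
n\lesssim\lambda^{-\max\{2,\,1+D/(4r)\}}\log(d/\delta)
$$
*samples. For fixed $D$, its running time is polynomial in $d$, $n$ and $1/\delta$.*
2. *(Lower bound) There is $c>0$ such that, for all large even $d$, every algorithm using $n\le c\rho^{-2}(\log d)^{2\alpha+1}$ samples fails with probability at least $1/2$ on some matching model.*

*Thus, for $D\le4r$ and any constants that admit standard Gaussian noise, the sample complexity at success probability $2/3$ is*
$$
\Theta\big(\rho^{-2}(\log d)^{2\alpha+1}\big).
$$

The upper bounds rest on dividing a window of values of $(X_a,X_b)$ into about $\log d$ cells. Over each cell, an integrated minor is monotone in its own random coefficient, whatever the other paths contribute. A small dependence requires at least half of these independent coefficients to fall in short prescribed intervals.

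## 6. Conclusion

The measure-zero justification of faithfulness extends to nonparametric networks, including structural models with fixed noise. Under random functional perturbations, the margin relevant to structure learning decays only polylogarithmically in the number of variables.

Several cases remain open. Theorem 4.3 excludes two-point state spaces, and Theorem 4.4 excludes noise densities with jumps, such as the uniform density. For $D>4r$, the bounds of Theorem 5.5 are both polylogarithmic but do not match. It would also be useful to make the algorithm adaptive to the constants.

## References

[1] R. M. Anderson and W. R. Zame. Genericity with infinitely many parameters. *Advances in Theoretical Economics* 1, 2001.

[2] P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 1988.

[3] P. Boeken, P. Forré and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004.

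[4] V. I. Bogachev. *Gaussian Measures*. AMS, 1998.

[5] P. Bühlmann, J. Peters and J. Ernest. CAM: Causal additive models, high-dimensional order search and penalized regression. *Ann. Statist.* 42, 2014.

[6] S. Chakraborty and A. Shojaie. Nonparametric causal structure learning in high dimensions. *Entropy* 24, 2022.

[7] J. P. R. Christensen. On sets of Haar measure zero in abelian Polish groups. *Israel J. Math.* 13, 1972.

[8] E. Giné and R. Nickl. A simple adaptive estimator of the integrated square of a density. *Bernoulli* 14, 2008.

[9] E. Giné and R. Nickl. Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. *Ann. Statist.* 39, 2011.

[10] B. R. Hunt, T. Sauer and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. AMS* 27, 1992.

[11] A. T. Kalai, A. Samorodnitsky and S.-H. Teng. Learning and smoothed analysis. *FOCS*, 2009.

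[12] M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR* 8, 2007.

[13] S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. *Networks* 20, 1990.

[14] W. V. Li and Q.-M. Shao. Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics* 19, 2001.

[15] C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

[16] J. Peters, J. M. Mooij, D. Janzing and B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR* 15, 2014.

[17] R. R. Phelps. Gaussian null sets and differentiability of Lipschitz map on Banach spaces. *Pacific J. Math.* 77, 1978.

[18] J. Ramsey, P. Spirtes and J. Zhang. Adjacency-faithfulness and conservative causal inference. *UAI*, 2006.

[19] A. Shpilka and I. Volkovich. On the relation between polynomial identity testing and finding variable disjoint factors. *ICALP*, 2010.

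[20] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.

[21] P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*. Springer, 1993.

[22] B. K. Sriperumbudur, K. Fukumizu and G. R. G. Lanckriet. Universality, characteristic kernels and RKHS embedding of measures. *JMLR* 12, 2011.

[23] C. Uhler, G. Raskutti, P. Bühlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41, 2013.

[24] T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

[25] J. Zhang and P. Spirtes. Strong faithfulness and uniform consistency in causal inference. *UAI*, 2003.

[26] Nonparametric faithfulness violations due to cancellations of directed paths. arXiv:2612.35099, 2026.

## Appendix A. Computation for Example 1.1

For one pair, the Kullback–Leibler divergence between the $n$-sample laws with coefficients $\theta$ and $0$ is $n\theta^2/2$. Their total variation distance is therefore at most $1/2$ when $|\theta|\le n^{-1/2}$. For uniform $\theta$, this event has probability $n^{-1/2}$.

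By convexity, the laws given presence and absence of the edge are at distance at most $1-1/(2\sqrt n)$. The Bayes error is thus at least $1/(4\sqrt n)$. The posterior factorizes over pairs, so the best success probability is at most $(1-1/(4\sqrt n))^{d/2}$. This gives (1.1).

## Appendix B. Proofs of the results in Section 4

### B.1. Unrestricted networks

*Proof of Theorem 4.3.* Label three points of each state space $0,1,*$. By [15], almost every binary network on $G$ is faithful. Choose a faithful one, $P^\circ$, with strictly positive probabilities. Define
$$
H_v(\cdot\mid\pi)=\begin{cases}P_v^\circ(\cdot\mid\pi)-\delta_*&\text{if all coordinates of }\pi\text{ lie in }\{0,1\},\\ 0&\text{otherwise.}\end{cases}
$$
If $P_v\equiv\delta_*$ for all $v$, then $P+tH\in\mathcal M$ for $t\in[0,1]$.

Now let $P\in\mathcal M$ be arbitrary. For binary $x_S$, let $p_t(x_S)$ be the mass of $\{X_S=x_S\}$ under the signed network $P+tH$. Its kernels have total mass one, so the nodes outside $\mathrm{an}(S)$ integrate out. Hence $p_t(x_S)$ is a polynomial in $t$ of degree at most $|\mathrm{an}(S)|$. The coefficient of $t^{|\mathrm{an}(S)|}$ is
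$$
\sum_{x_{\mathrm{an}(S)\setminus S}}\ \prod_{v\in\mathrm{an}(S)}H_v(\{x_v\}\mid x_{\mathrm{pa}(v)}),
$$
where the sum runs over values in $\{0,1,*\}$. Every node of $\mathrm{an}(S)\setminus S$ has a child in $\mathrm{an}(S)$, so all terms containing $*$ vanish. The coefficient is therefore $P^\circ(x_S)>0$.

For each d-connected triple, faithfulness gives a binary $x$ with
$$
P^\circ(x_{abC})P^\circ(x_C)\ne P^\circ(x_{aC})P^\circ(x_{bC}).
$$
The polynomials $p_t(x_{abC})p_t(x_C)$ and $p_t(x_{aC})p_t(x_{bC})$ thus have different leading coefficients. They agree at no more than $2d$ values of $t$.

Conditional independence implies $P(x_{abC})P(x_C)=P(x_{aC})P(x_{bC})$, which is a closed condition on $P$. Let $\mathcal B$ be the union of these closed sets over the finitely many d-connected triples. ∎

### B.2. Conditional independence as a quadratic condition

For Theorem 4.4 it suffices to treat one d-connected triple $(a,b,C)$. Non-ancestors integrate out, so in the rest of this appendix $V$ denotes $\mathrm{an}(\{a,b\}\cup C)$. Set
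$$
U=V\setminus C,\qquad L=\{v\in V:\mathrm{pa}(v)\cap U\ne\varnothing\}.
$$

A *signed kernel* at $v$ is a measurable function $\psi_v(x_v\mid\pi)$ for which
$$
|\psi_v|_i:=\sup_\pi\|\psi_v(\cdot\mid\pi)\|_{L^i}<\infty,\qquad i\in\{1,\infty\}.
$$
Write $x=(x_U,z)$ and $x'=(x'_U,z)$, with $z\in\mathbb R^C$. Let $\chi$ range over the indicators of rational boxes in $\mathbb R^4\times\mathbb R^C$. For tuples $\psi,\psi'$ of signed kernels, define
$$
\Phi_\chi(\psi,\psi')=\int\big[\chi(x_a,x_b,x'_a,x'_b,z)-\chi(x_a,x'_b,x'_a,x_b,z)\big]\prod_v\psi_v(x)\psi'_v(x')\,dx_U\,dx'_U\,dz.
$$
Integrating in reverse topological order shows that the integral converges absolutely and that
$$
|\Phi_\chi(\psi,\psi')|\le\prod_{v\in U}|\psi_v|_1|\psi'_v|_1\prod_{v\in C}\min\{|\psi_v|_1|\psi'_v|_\infty,\ |\psi_v|_\infty|\psi'_v|_1\}. \tag{B.1}
$$
Let $m(x_a,x_b,z)=\int\prod_v\psi_v\,dx_{U\setminus\{a,b\}}$. Then $\Phi_\chi(\psi,\psi)=0$ for all $\chi$ if and only if
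$$
m(x_a,x_b,z)\,m(x'_a,x'_b,z)=m(x_a,x'_b,z)\,m(x'_a,x_b,z)\quad\text{almost everywhere.} \tag{B.2}
$$

Put $K_v(f)=k_v(\cdot\mid\pi,f_v(\pi))$ and $\dot K_v(f)=\dot k_v(\cdot\mid\pi,f_v(\pi))$. The Borel set
$$
E=\{f:\Phi_\chi(K(f),K(f))=0\text{ for all }\chi\}
$$
contains every $f$ for which $X_a\perp X_b\mid X_C$. We will show that $\Pi(E)=0$ for every diffuse $\Pi$.

Call $F:\mathcal F\to\mathbb R$ *Lipschitz* if it is Borel and $|F(f+h)-F(f)|\le c_F\|h\|_\infty$ for all $f$ and all bounded $h$. The kernels $K_v(f)$ and $\dot K_v(f)$ are uniformly bounded in both norms, and they are Lipschitz in $f$ for $|\cdot|_1$. By (B.1), we obtain a Lipschitz function whenever each argument of $\Phi_\chi$ at each $v$ is either $K_v(f)$ or $g\dot K_v(f)$, with $g$ a fixed bounded measurable function of the parents.

### B.3. Linearization

**Lemma B.1.** *Let $F$ be Lipschitz and $\Pi$ diffuse. For $\Pi$-almost every $f$ with $F(f)=0$, we have $F(f+th)=o(t)$ for all compactly supported $h\in\mathcal F$.*

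*Proof.* First let $h$ be a rational linear combination of the $h_j$. Consider the Borel set of zeros $f$ of $F$ at which $F(f+th)$ is not $o(t)$. A Lipschitz function on a line is differentiable almost everywhere, and its zeros with nonzero derivative are isolated. So this set meets every line parallel to $h$ in a null set. By Fubini's theorem and Definition 3.2, it is $\Pi$-null.

Discard these countably many sets. The claim for compactly supported $h$ follows from uniform approximation and the Lipschitz bound. ∎

Let $\mathcal G$ be the countable family of rational linear combinations of indicators of closed rational boxes, in the relevant dimension. Every bounded measurable function is an almost-everywhere limit of a uniformly bounded sequence in $\mathcal G$.

**Lemma B.2.** *For $\Pi$-almost every $f\in E$, identity (B.2) holds for every tuple*
$$
\psi_v=g_v\dot K_v(f)\quad(v\in L),\qquad\psi_v=K_v(f)\quad(v\notin L),
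$$
*where the $g_v$ are bounded measurable functions of the parents.*

*Proof.* We replace the kernels one at a time. Suppose the claim holds with $L'\subset L$ in place of $L$, as it does for $L'=\varnothing$. Let $v\in L\setminus L'$. Fix $\chi$ and functions $g_w\in\mathcal G$ for $w\in L'$.

Regard $\Phi_\chi$ as a bilinear form in its two arguments at $v$, with the other arguments given by the induction hypothesis. Let $B_f$ be its symmetrization. It does not depend on $f_v$. The Lipschitz function $B_f(K_v(f),K_v(f))$ vanishes almost everywhere on $E$.

*First derivative.* Let $h$ have a single nonzero component $h_v=g\in C_c$, and set $\Delta_t=K_v(f+th)-K_v(f)$. Assumption 4.1 gives
$$
|\Delta_t-tg\dot K_v(f)|_1=O(t^2),\qquad|\Delta_t|_1+|\Delta_t|_\infty=O(t).
$$
By (B.1), the derivative of $B_f(K_v,K_v)$ along $h$ is $2B_f(g\dot K_v,K_v)$. Lemma B.1 then shows that, for almost every $f\in E$,
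$$
B_f(g\dot K_v,K_v)=0 \tag{B.3}
$$
for all $g\in C_c$. The left side integrates $g$ against a finite signed measure, so (B.3) holds for all bounded measurable $g$.

*Second derivative.* Take $g=\mathbf 1_\Gamma$, where $\Gamma$ is a closed rational box. The left side of (B.3) is again Lipschitz in $f$. Perturbing $f_v$ by a function $g'\in C_c$ supported outside $\Gamma$ leaves $\mathbf 1_\Gamma\dot K_v$ unchanged. A second application of Lemma B.1 gives, for almost every $f\in E$ and all such $\Gamma$ and $g'$,
$$
B_f(\mathbf 1_\Gamma\dot K_v,\,g'\dot K_v)=0. \tag{B.4}
$$

*The diagonal.* By the definition of $\Phi_\chi$,
$$
B_f(g\dot K_v,g'\dot K_v)=\int g(\pi)g'(\pi')\,\mu(d\pi,d\pi').
$$
Here $\mu$ is the symmetrized image, under $(x_{\mathrm{pa}(v)},x'_{\mathrm{pa}(v)})$, of a signed measure with an integrable density in $(x_U,x'_U,z)$. By (B.4), $\mu$ vanishes on products of disjoint closed rational boxes, and hence off the diagonal. Since $v$ has a parent $u\in U$, the diagonal requires $x_u=x'_u$, which is a Lebesgue-null condition. Thus $\mu=0$.

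Taking $g=g'=g_v$ completes the step for the fixed $\chi$ and $(g_w)$. There are countably many such choices, and dominated convergence extends the result to all bounded measurable $g_w$. ∎

### B.4. Factorization and conclusion

**Lemma B.3.** *Let $\Lambda$ be a real multilinear form in vectors $(w_u)_{u\in U}$. Suppose that, whenever the other vectors are fixed, the resulting bilinear form in $(w_a,w_b)$ has rank at most one. Then there is a partition $U=U_a\sqcup U_b$, with $a\in U_a$ and $b\in U_b$, such that*
$$
\Lambda(w)\Lambda(w')=\Lambda(w_{U_a},w'_{U_b})\,\Lambda(w'_{U_a},w_{U_b})\quad\text{for all }w,w'.
$$

*Proof.* If every partition had a counterexample, finitely many vectors would witness all of them. We may therefore assume that the spaces are finite-dimensional and that $\Lambda$ is a nonzero polynomial.

Write $y$ for the vectors other than $w_a,w_b$. Choose $w_a^0,w_b^0$ with $\Lambda(w_a^0,w_b^0,\cdot)\not\equiv0$. The rank condition gives
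$$
\Lambda(w_a,w_b,y)\,\Lambda(w_a^0,w_b^0,y)=\Lambda(w_a,w_b^0,y)\,\Lambda(w_a^0,w_b,y).
$$
Every irreducible factor of $\Lambda$ divides one of the two nonzero polynomials on the right. So no factor involves both $w_a$ and $w_b$.

Since $\Lambda$ has degree one in each block $w_u$, each block occurs in exactly one irreducible factor. Let $U_a$ consist of the blocks in the factor containing $w_a$. Then $\Lambda$ is a product of a polynomial in $w_{U_a}$ and a polynomial in $w_{U_b}$. ∎

*Proof of Theorem 4.4.* Fix $f\in E$ satisfying Lemma B.2. With $\tau=\arctan$ and $t\in\mathbb R$, define
$$
\Psi_t(x)=\prod_{v\notin L}K_v(f)(x)\ \prod_{v\in L}\Big[\dot K_v(f)(x)\exp\Big(t\sum_{\{i,j\}\subseteq\mathrm{pa}(v)}\tau(x_i)\tau(x_j)\Big)\Big],
$$
where the sums run over pairs of distinct parents. For almost every $z$, the function $\Psi_0(\cdot,z)$ is integrable and nonzero almost everywhere. The same then holds for every $t$, and we consider only such $z$.

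*Step 1: $\Psi_t$ factorizes.* Each $u\in U\setminus\{a,b\}$ has a child in $V$, and that child belongs to $L$. A bounded weight $w_u(x_u)$ can therefore be absorbed into one of the functions $g_v$. By Lemma B.2, for each $t$ and almost every $z$, the form
$$
\Lambda(w)=\int\Psi_t(x_U,z)\prod_{u\in U}w_u(x_u)\,dx_U,\qquad w_u\in L^\infty(\mathbb R),
$$
satisfies the hypothesis of Lemma B.3. To make the exceptional set of $z$ independent of the weights, first take them in $\mathcal G$ and then use dominated convergence.

Product test functions determine integrable functions. Lemma B.3 thus shows that $\Psi_t(\cdot,z)$ is almost everywhere a product of a function of $x_{U_a}$ and a function of $x_{U_b}$. The partition may depend on $t$ and $z$.

*Step 2: a moral edge has trivial cross-ratio.* For distinct $u,v\in U$, display only these two coordinates and consider
$$
\frac{\Psi_t(x_u,x_v)\,\Psi_t(x'_u,x'_v)}{\Psi_t(x_u,x'_v)\,\Psi_t(x'_u,x_v)}. \tag{B.5}
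$$
Let $Z_t(u,v)$ be the measurable set of $z$ for which (B.5) equals one for almost every $(x_U,x'_u,x'_v)$. Since $a$ and $b$ are d-connected given $C$, an edge of the moral graph crosses the partition in Step 1. Hence the sets $Z_t(u,v)$, over moral edges in $U$, cover almost every $z$.

*Step 3: excluding common children.* Suppose $u,v$ have $j\ge1$ common children in $V$. Then (B.5) equals its value at $t=0$ multiplied by
$$
\exp\big(tj\,(\tau(x_u)-\tau(x'_u))(\tau(x_v)-\tau(x'_v))\big).
$$
The sets $Z_t(u,v)$ are therefore disjoint for distinct $t$, so all but countably many are null. Fix $t$ for which they are null for all such pairs.

By Step 2, $Z_t(u,v)$ has positive measure for some edge $u\to v$ whose endpoints have no common child in $V$. Here $v\in L$, and $\dot K_v(f)$ is the only factor of $\Psi_t$ involving both $x_u$ and $x_v$. Let $\pi'$ denote $\pi$ with its $u$-coordinate replaced by $x'_u$. We conclude that
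$$
\dot k_v(\cdot\mid\pi,f_v(\pi))\ \text{ and }\ \dot k_v(\cdot\mid\pi',f_v(\pi'))\ \text{ are proportional} \tag{B.6}
$$
for a set of $(\pi,x'_u)$ of positive Lebesgue measure.

*Step 4: this has probability zero.* Fix an edge $u\to v$ and $\pi\ne\pi'$. By the support and curvature conditions, for each $\theta'$ there is at most one $\theta$ for which $\dot k_v(\cdot\mid\pi,\theta)$ is proportional to $\dot k_v(\cdot\mid\pi',\theta')$. Such pairs form a Borel null subset of $\mathbb R^2$.

By condition 1 of Definition 3.2, the map $h\mapsto(h_v(\pi),h_v(\pi'))$ sends the span of $h_1,\ldots,h_J$ onto $\mathbb R^2$ for large $J$. Condition 2 then shows that (B.6) has probability zero. By Fubini's theorem, for almost every $f$ and every edge, (B.6) holds only on a null set of $(\pi,x'_u)$.

Together with Step 3, this gives $\Pi(E)=0$. Take $\mathcal E$ to be the union of the sets $E$ over all d-connected triples. ∎

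## Appendix C. Proofs of the results in Section 5

Since $\alpha>r\ge1$, every realization satisfies $|W_{v,S}|\le2$ and $|f_v|\le M$. The derivatives of $f_v$ up to order $r$ are bounded by a constant.

Put $I=[R,R+1]$. For any $O\subset V$ and fixed $x_O$, the product of the conditional densities of the nodes outside $O$ integrates to one. Bounding the remaining factors gives, for $|O|\le D+2$,
$$
p_O\le A^{D+2}\ \text{ everywhere},\qquad p_O\ge\kappa^{D+2}\ \text{ on }(I\cup-I)^O. \tag{C.1}
$$

### C.1. Anti-concentration of integrated minors

Let $N=4^\ell$ with $\ell\ge1$. Partition $I^2$ into $N$ cells in two ways:

- $\mathcal Q_1$ consists of the strips $I'\times I$, where $I'$ is a dyadic interval of level $\ell_1=2\ell$.
- $\mathcal Q_2$ consists of the dyadic squares of level $\ell_2=\ell$.

For a triple with $|C|\le D$, write $p=p_{abC}$ and $\omega(z)=\prod_{u\in C}\phi(z_u-R)$. Define
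$$
T_Q=\int_Q dx\,dy\int_{(-I)^2}dx'\,dy'\int dz\ \omega(z)\big[p(x,y,z)p(x',y',z)-p(x,y',z)p(x',y,z)\big]
$$
and
$$
T(a,b\mid C)=\max_{s\in\{1,2\}}\sum_{Q\in\mathcal Q_s}|T_Q|.
$$

The bracket vanishes if $p$ is replaced by $\tilde p=p_{aC}p_{bC}/p_C$. By (C.1), both $p$ and $\tilde p$ are bounded on the domain of integration. The absolute value of the bracket is therefore at most a constant times the sum of $|p-\tilde p|$ at its four arguments. Integrating gives
$$
T(a,b\mid C)\lesssim\operatorname{dep}(a,b\mid C). \tag{C.2}
$$

**Lemma C.1.** *Let $\lambda_0=2^{-D-7}\kappa^{2D+4}\rho N^{-\alpha}$. Every local triple satisfies*
$$
\mathbb P\big(T(a,b\mid C)\le\lambda_0\big)\le2^{-N}.
$$

*Proof.* If $a\to b$, set $v=b$ and $S=\{a\}$. Otherwise let $v\in C$ be a common child and set $S=\{a,b\}$. Put $s=|S|$.

Each cell $Q\in\mathcal Q_s$ corresponds to a coefficient $\xi_Q$ of $W_{v,S}$ at level $\ell_s$, with bump function $\phi_Q$. Condition on all other coefficients. The remaining randomness enters only through the term $\gamma\sum_Q\xi_Q\phi_Q$ in $f_v$, where
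$$
\gamma=\rho2^{-\alpha\ell_s}\ge\rho N^{-\alpha}.
$$
Take $(x,y)\in Q$, $x',y'\in-I$ and $z\in I^C$. The four densities in $T_Q$ behave as follows.

- The densities $p(x',y,z)$ and $p(x',y',z)$ do not depend on the remaining coefficients, because all their bumps vanish at $x'$.
- The density $p(x,y,z)$ depends only on $\xi_Q$. Here $x_v\in I$, so $x_v-f_v\in[R-M,R+M+1]$ for all values of the other variables. The factor $q_v(x_v-f_v)$ thus increases in $\xi_Q$ with slope at least $\kappa\gamma\phi_Q$. As in (C.1), $p(x,y,z)$ increases with slope at least $\kappa^{D+2}\gamma\phi_Q$.
- If $s=2$, then $p(x,y',z)$ does not depend on the remaining coefficients. If $s=1$, it depends only on $\xi_Q$ and is nonincreasing, since $x_v=y'\in-I$.

We have $\int_Q\phi_Q\ge1/(4N)$ and $\int\omega\ge2^{-D}$. Hence $T_Q$ is a function of $\xi_Q$ alone, with slope at least
$$
2^{-D-2}\kappa^{2D+4}\gamma/N\ge32\lambda_0/N.
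$$
The events $\{|T_Q|\le2\lambda_0/N\}$ are therefore conditionally independent, and each has probability at most $1/16$. If $\sum_Q|T_Q|\le\lambda_0$, at least $N/2$ of them occur. This has probability at most $2^N16^{-N/2}=2^{-N}$. ∎

From now on, let $N$ be the least power of four with $2^N\ge2d^{D+2}/\delta$. Then $N\asymp\log(d/\delta)$ and $\lambda_0\asymp\rho\log^{-\alpha}(d/\delta)$. There are at most $d^{D+2}$ triples with $|C|\le D$, so
$$
\mathbb P\big(T(a,b\mid C)>\lambda_0\text{ for all local triples}\big)\ge1-\delta/2. \tag{C.3}
$$

### C.2. Weak edges

**Lemma C.2.** *Let $W$ be a univariate series from Section 3.2, and let $\varphi$ be the standard Gaussian density. There is a constant $c_1$ such that, for large $d$,*
$$
\mathbb P\Big(\int W^2\varphi\le c_1\log^{-2\alpha}d\Big)\ge d^{-1/2}.
$$

*Proof.* Consider an interval $[i,i+1]$ with $i\in\mathbb Z$, and an integer $k\ge0$. For each $j\le k$, require its $2^j$ coefficients at level $j$ to have absolute value at most $2^{-(\alpha+1)(k-j)}$. This event has probability
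$$
2^{-(\alpha+1)\sum_{j\le k}(k-j)2^j}\ge2^{-(\alpha+1)2^{k+1}}.
$$
On this event, throughout the interval,
$$
|W|\le2^{-\alpha k}\sum_{j\le k}2^{-(k-j)}+\sum_{j>k}2^{-\alpha j}\le3\cdot2^{-\alpha k}.
$$

Impose this condition with $k=k_0-|i|$ for every $|i|\le k_0$. Different intervals use different coefficients, so the total probability is at least $2^{-6(\alpha+1)2^{k_0}}$. The bound $|W|\le3\cdot2^{-\alpha(k_0-|i|)}$ then holds on every $[i,i+1]$, since it is trivial for $|i|>k_0$. Consequently,
$$
\int W^2\varphi\le9\cdot4^{-\alpha k_0}\int4^{\alpha(|x|+1)}\varphi(x)\,dx\lesssim4^{-\alpha k_0}.
$$
Choose the largest $k_0$ with $6(\alpha+1)2^{k_0}\le\frac12\log_2d$. ∎

*Proof of Theorem 5.3.* The first claim follows from (C.2) and (C.3).

In a matching model, call a child *weak* if its series satisfies the event in Lemma C.2. These events are independent. By Chebyshev's inequality, there are at least $\sqrt d/4$ weak children with probability $1-o(1)$. For a weak child $b$ with parent $a$,
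$$
\mathrm{KL}\big(P_{ab}\,\|\,N(0,I_2)\big)=\frac{\rho^2}{2}\int W^2\varphi\le c_1\rho^2\log^{-2\alpha}d. \tag{C.4}
$$
The mutual information of $X_a$ and $X_b$ is at most this divergence. Pinsker's inequality gives the second claim. ∎

### C.3. Estimation and recovery

**Lemma C.3.** *For every realization of the perturbation, the sample size in Theorem 5.5(1) suffices to estimate all $T(a,b\mid C)$ with $|C|\le D$ to within $\lambda_0/3$, with probability at least $1-\delta/2$.*

*Proof.* Let $\sigma$ range over the functions that vanish outside $I^2$ and take a constant value $\pm1$ on each cell of one of the two partitions. There are at most $2^{N+1}$ of them. For $w=(x,y)$ and $w'=(x',y')$, set
$$
\eta_\sigma(w,w')=\sigma(x,y)\mathbf 1_{(-I)^2}(x',y')-\sigma(x,y')\mathbf 1_{(-I)^2}(x',y)
$$
and
$$
g_{w,w'}(t)=\int\omega(z)\,p(w,z)\,p(w',z+t)\,dz.
$$
Then $T=\max_\sigma T_\sigma$, where $T_\sigma=\int\eta_\sigma(w,w')g_{w,w'}(0)\,dw\,dw'$. Also $|\eta_\sigma|\le1$ and $\int|\eta_\sigma|\le2$.

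*Smoothness.* The variable $z$ enters at most $D+D^2$ factors of the joint density, namely those of $C$ and its children. Any $z$-derivative of order at most $r$ of such a factor is bounded by a constant times $\sum_{i\le r}|q_v^{(i)}(x_v-f_v)|$. This function is bounded and has bounded integral in $x_v$.

Integrating in reverse topological order shows that $p(w,\cdot)$ has weak derivatives up to order $r$ bounded independently of $d$. In $g_{w,w'}$ we may place $r$ derivatives on each of the factors $\omega\,p(w,\cdot)$ and $p(w',\cdot)$. Thus $g_{w,w'}$ has bounded weak derivatives up to order $2r$.

*One batch.* Fix a bounded, compactly supported function $\zeta$ on $\mathbb R^C$ with integral one and vanishing moments of orders $1,\ldots,2r-1$. For $h\le1$, put $\zeta_h=h^{-|C|}\zeta(\cdot/h)$. If $C$ is empty, set $\zeta_h=1$. From $m$ samples $(w_i,z_i)$ of $((X_a,X_b),X_C)$, compute
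$$
\widehat T_\sigma=\frac1{m(m-1)}\sum_{i\ne j}\eta_\sigma(w_i,w_j)\,\omega(z_i)\,\zeta_h(z_j-z_i).
$$
Taylor expansion of $g_{w,w'}$ shows that the bias is $O(h^{2r})$.

By (C.1), the summand has bounded conditional expectation given either sample, and its second moment is $O(h^{-D})$. The variance formula for U-statistics gives
$$
\operatorname{Var}\widehat T_\sigma\lesssim m^{-1}+m^{-2}h^{-D}.
$$
Take $h$ to be a small multiple of $\lambda_0^{1/(2r)}$ and $m$ a large multiple of $\lambda_0^{-\max\{2,\,1+D/(4r)\}}$. Chebyshev's inequality gives $|\widehat T_\sigma-T_\sigma|\le\lambda_0/3$ with probability at least $3/4$.

*Amplification.* Take the median over $16N$ independent batches. By Hoeffding's inequality, it fails with probability at most $e^{-2N}$. There are at most $2^{N+1}d^{D+2}\le\delta4^N$ choices of a triple and $\sigma$. The total failure probability is at most $\delta(4/e^2)^N\le\delta/2$. Let $\widehat T$ be the maximum of the medians over $\sigma$. ∎

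*Proof of Theorem 5.5(1).* Say that a set $C$ of size at most $D$ *passes* for $a,b$ if both $\widehat T(a,b\mid C)$ and $\widehat T(b,a\mid C)$ are at most $\lambda_0/2$. The algorithm has two steps.

1. Join $a$ and $b$ if no set passes for them.
2. For each path $a-v-b$ with $a,b$ not joined, declare $v$ a collider if no set containing $v$ passes for $a,b$.

With probability at least $1-\delta$, the events in (C.3) and Lemma C.3 both hold. Every d-separating set of size at most $D$ then passes, by (C.2), and no set belonging to a local triple passes.

For adjacent nodes, every set belongs to a local triple. For nonadjacent nodes, one of their parent sets passes. So step 1 recovers the skeleton.

If $v$ is a collider on an unshielded path $a-v-b$, every set containing $v$ belongs to a local triple. If it is not a collider, the d-separating parent set must contain $v$ to block that path. So step 2 recovers the unshielded colliders, and hence the equivalence class.

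Finally, $2^N\le(2d^{D+2}/\delta)^4$, which gives the claimed running time. ∎

### C.4. The lower bound

*Proof of Theorem 5.5(2).* Draw the matching uniformly at random, independently of the series attached to the children. Reveal all the series and the parents of all children that are not weak. With probability $1-o(1)$, the number $k$ of weak children is at least $\sqrt d/4$.

Given the revealed information, the rest of the matching is uniform among $k!$ possibilities, all with distinct skeletons. Only the samples of the remaining $2k$ variables carry information about it. By (C.4), for each possibility their law has divergence at most $c_1nk\rho^2\log^{-2\alpha}d$ from the standard Gaussian law. This also bounds the mutual information between the matching and the samples.

By Fano's inequality, the conditional probability of success is at most
$$
\frac{c_1nk\rho^2\log^{-2\alpha}d+\log2}{\log k!}.
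$$
For large $d$ and $k\ge\sqrt d/4$, we have $\log k!\ge\frac k2\log k\ge\frac k6\log d$. If $n\le\rho^{-2}(\log d)^{2\alpha+1}/(24c_1)$, the overall success probability is therefore at most $1/4+o(1)$. Some fixed matching has success probability no larger than this average. ∎
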